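# Tight but Hard: Resolution Lower Bounds for the Definition of Transitive Closure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Erdem and Lifschitz showed that program completion captures the usual recursive definition of transitive closure when the underlying relation is finite and constrained to be acyclic. A satisfiability solver can then replace an answer set solver. We prove that, for solvers based on resolution, the replacement can cost exponential time. In their blocks world program with $n$ blocks ($n$ a multiple of 3), refuting the assumption that no block is on the table takes $2^{\Omega(n)}$ steps from the completion, and $O(n)$ steps with a loop formula. This follows from a bound that holds even with all loop formulas available: for the same $n$, showing from the usual definition that an acyclic relation on $n$ elements has a sink takes $2^{\Theta(n)}$ steps.

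We also show that no set of $2^{o(n)}$ valid clauses over the atoms and rule bodies of the definition gives short derivations of all its loop formulas. The sink principle needs $2^{\Omega(\sqrt n)}$ steps for every acyclicity test written in pure Datalog with at most one derived atom per body, when its rules are read as clauses. With the nonlinear definition of transitive closure, in contrast, both the loop formulas and the sink principle have polynomial proofs from the completion.

## 1 Introduction

When the completion of a logic program (Clark 1978) describes exactly its answer sets, the answer sets can be found by a satisfiability solver. This paper asks how much deductive power is lost in doing so.

Fages (1994) proved that the two semantics agree on programs without positive recursion, which we call absolutely tight. Erdem and Lifschitz (2003) use a weaker condition, tightness on a set of literals, and show that it can accommodate the rules

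$$
\begin{array}{l}
tc(x,y)\leftarrow p(x,y)\\
tc(x,y)\leftarrow p(x,v),\,tc(v,y).
\end{array}\tag{1}
$$

Over a finite domain, the constraint

$$\leftarrow tc(x,x)\tag{2}$$

makes $p$ acyclic, and then the completion of (1) has no unintended models. Their main application is a description of the blocks world.

For such programs, the loop formulas used by answer set solvers (Lin and Zhao 2004) are logical consequences of the completion. We show that these consequences can be exponentially hard to derive. Let $n$ be the number of object constants.

1. Add to (1) and (2) the requirement that every element have a $p$-successor. For $n$ divisible by 3, the shortest resolution refutation of the completion has length $2^{\Theta(n)}$, with or without loop formulas (Theorem 1 and Proposition 1). It follows that the completion of the blocks world program is exponentially weaker than the completion together with loop formulas (Corollary 1).
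2. Start from any $2^{o(n)}$ clauses that are valid for (1) and (2) with $p$ unconstrained otherwise, and that use variables only for atoms and rule bodies. Some loop formula still needs $2^{\Omega(n/\log n)}$ steps (Theorem 2).
3. Replace (1) and (2) by any acyclicity test in Datalog without negation, equality or constants, with at most one derived atom in each body. Auxiliary predicates of any arity are allowed. If the rules are read as clauses, the refutation in item 1 needs $2^{\Omega(\sqrt n)}$ steps (Theorem 3).
4. Replace the body of the second rule of (1) by $tc(x,v),tc(v,y)$. If (2) is present and the program has no other positive recursion, then every loop clause follows from the completion in $O(n^4)$ steps. The refutation in item 1 then takes $O(n^3)$ steps (Theorem 4).

These results are of interest for two reasons.

First, they separate the two notions of tightness computationally. For absolutely tight normal programs, tree-like resolution on the completion polynomially simulates the tableau calculus of answer set programming (Järvisalo and Oikarinen 2008, Theorem 3.2). For programs that are only tight on the models of their completion, even general resolution fails to do so. Lifschitz and Razborov (2006) showed, under a complexity assumption, that some programs have no short equivalent formula in their own vocabulary. Theorem 2 is unconditional, and it concerns programs for which a short equivalent formula exists.

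Second, the clauses corresponding to (1) and (2) are a standard propositional encoding of acyclicity (Janota et al. 2017; Rankooh and Rintanen 2022). With full transitivity, the existence of a sink is the ordering principle, which has refutations of length $O(n^3)$ (Stålmarck 1996). Exponential bounds for principles of this kind were known for tree-like resolution (Riis 2001). For general resolution they were known after the ordering principle is modified, either by relativizing it to a unary predicate (Dantchev and Riis 2003; Dantchev and Martin 2014) or by substituting formulas for its variables (Segerlind et al. 2004). We know of no earlier superpolynomial bound in general resolution for the encoding (1), (2) itself.

The idea behind Theorem 1 is as follows. Split the constants at random into three classes, and keep $p$ inside the classes. Let $tc$ hold from all of the first class to all of the second, from the second to the third, and from the third to the first. This violates transitivity, but (1) cannot detect the violation, since it only moves along $p$. Meanwhile the spurious values of $tc$ satisfy, with high probability, the long clauses that a refutation needs.

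The general techniques are borrowed. We eliminate long clauses by random restrictions (Beame and Pitassi 1996), use the subadditive measure of Ben-Sasson and Wigderson (2001), and place an ordering principle on an expander (Segerlind et al. 2004). The restriction for Theorem 2 is modeled on those used for relativized principles. The proof of Theorem 3 ends with an adversary argument in the style of Pudlák (2000).

Sections 2 and 3 review programs, completion and derivations. Theorem 1 is stated in Section 4 and applied to the blocks world in Section 5. Section 6 considers adding clauses, and Section 7 considers changing the definition. All proofs are in Section 8.

## 2 Programs and Completion

A *rule* has the form $\mathit{Head}\leftarrow \mathit{Body}$. The head is an atom or $\bot$, and the body is a conjunction of expressions $A$, $\mathit{not}\ A$ and $\mathit{not}\ \mathit{not}\ A$, where $A$ is an atom. Conjuncts of the first kind are *positive*. A rule with the head $\bot$ is a *constraint*, and its head is omitted. A *program* is a finite set of rules. A rule with variables stands for its instances over $C=\{1,\dots,n\}$. Answer sets are understood as in (Erdem and Lifschitz 2003).

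Solvers work with a clausal form of the completion. Read the conjuncts of a body $B$ as propositional literals $l_1,\dots,l_k$. For every body of a rule other than a constraint, let $[B]$ be $l_1$ if $k=1$, and a new *body variable* otherwise. The set $\mathit{Comp}(\Pi)$ consists of the following clauses:

- $\neg[B]\vee l_i$ for each $i$, and $[B]\vee\neg l_1\vee\dots\vee\neg l_k$, for every body variable;
- $\neg[B]\vee A$, for every rule $A\leftarrow B$;
- the *support clause* $\neg A\vee[B_1]\vee\dots\vee[B_r]$ for every atom $A$, where $B_1,\dots,B_r$ are the bodies of the rules with the head $A$;
- $\neg l_1\vee\dots\vee\neg l_k$, for every constraint.

When a clause is evaluated in an answer set, each body variable takes the value of its body.

The *positive dependency graph* of $\Pi$ has an edge from $A'$ to $A$ if $A'$ is a positive conjunct of a rule with the head $A$. The program is *absolutely tight* if this graph is acyclic. It is *tight on* a set $X$ of atoms if the graph becomes acyclic when we keep only the atoms in $X$ and the rules whose bodies $X$ satisfies. If $\Pi$ is tight on $X$, then $X$ is an answer set iff it satisfies the completion (Erdem and Lifschitz 2003, Corollary 2).

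## 3 Loops and Derivations

A *loop* is a nonempty set $L$ of atoms such that, for all $A,A'\in L$, the positive dependency graph has a path of nonzero length from $A$ to $A'$ inside $L$. A body is *external* for $L$ if it belongs to a rule with its head in $L$ and has no positive conjunct in $L$. The *loop clauses* of $L$ are

$$\neg A\vee\bigvee_{B\text{ external for }L}[B]\qquad(A\in L).$$

Their conjunction is the loop formula of $L$. We write $\mathit{Loop}(\Pi)$ for the set of all loop clauses of $\Pi$. They are true in all answer sets.

A *derivation* of a clause $K$ from a set $\Gamma$ of clauses is a sequence of clauses ending with $K$, each of which belongs to $\Gamma$ or is entailed by at most two earlier ones. Its *length* is the number of clauses in it, so unused members of $\Gamma$ are not counted. A *refutation* is a derivation of the empty clause.

Every resolution derivation is a derivation in this sense, so our lower bounds apply to resolution. Our upper bounds use only resolution and weakening.

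An unsuccessful search by a clause-learning satisfiability solver yields a resolution refutation of length polynomial in its running time (Beame et al. 2004). The conflict-driven answer set solver of Gebser et al. (2012) applies resolution in the same way to the completion and to loop clauses.[^1] Our bounds do not cover procedures that introduce new variables, break symmetries, or reason with linear inequalities.

[^1]: Such solvers may also use variables for the bodies of constraints and for bodies with one conjunct. These can be replaced by constants and literals. They may also use the analogues of loop clauses for sets that are not loops. For the programs of Section 4, each such clause is a tautology or follows from one loop clause and the completion in $O(n^2)$ steps.

## 4 Transitive Closure

Let $\mathit{Acyc}_n$ consist of (1), (2) and the choice rules

$$p(x,y)\leftarrow \mathit{not}\ \mathit{not}\ p(x,y).$$

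In its answer sets, $p$ is an arbitrary acyclic relation and $tc$ is its transitive closure. By Theorem 2 and Proposition 5 of (Erdem and Lifschitz 2003), this program is tight on every model of its completion.

We write $b(x,v,y)$ for the variable of the body $p(x,v),tc(v,y)$. The loops of $\mathit{Acyc}_n$ are the sets $\{tc(u,y):u\in U\}$, where $y\in C$ and $\emptyset\ne U\subseteq C$. Its loop clauses are

$$\neg tc(x,y)\ \vee\ \bigvee_{u\in U}p(u,y)\ \vee\bigvee_{u\in U,\ v\notin U}b(u,v,y)\qquad(x\in U).\tag{3}$$

Program $\mathit{Sink}_n$ is obtained by adding the constraints

$$\leftarrow \mathit{not}\ p(x,1),\dots,\mathit{not}\ p(x,n),\tag{4}$$

which forbid sinks. Program $\mathit{Perm}_n$ is obtained from $\mathit{Sink}_n$ by requiring further that $p$ be a permutation:

$$
\begin{array}{ll}
\leftarrow \mathit{not}\ p(1,y),\dots,\mathit{not}\ p(n,y)\\
\leftarrow p(x,y),\,p(x,y') & (y\ne y')\\
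\leftarrow p(x,y),\,p(x',y) & (x\ne x').
\end{array}
$$

Neither program has an answer set. Constraints do not affect tightness, so both completions are unsatisfiable.

**Theorem 1.** *There is a constant $c>0$ such that, for all sufficiently large $n$ divisible by 3, every refutation of $\mathit{Comp}(\mathit{Perm}_n)\cup \mathit{Loop}(\mathit{Perm}_n)$ has length at least $2^{cn}$.*

The same bound holds for $\mathit{Sink}_n$, whose clauses form a subset of these. It is optimal up to the value of $c$:

**Proposition 1.** *$\mathit{Comp}(\mathit{Sink}_n)$ has a refutation of length $O(n^32^n)$.*

## 5 Example: The Blocks World

Consider the program from Section 9 of (Erdem and Lifschitz 2003) with a single time instant. We drop the time argument and eliminate classical negation by writing $\mathit{off}$ for $\neg\mathit{on}$. The variables $x,x',y,v$ range over $n$ blocks, and $l,l'$ range over the blocks and the constant $\mathit{table}$.

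$$
\begin{array}{ll}
\mathit{on}(x,l)\leftarrow \mathit{not}\ \mathit{off}(x,l)\\
\mathit{off}(x,l)\leftarrow \mathit{not}\ \mathit{on}(x,l)\\
\mathit{off}(x,l)\leftarrow \mathit{on}(x,l') & (l\ne l')\\
\leftarrow \mathit{on}(x,l),\,\mathit{off}(x,l)\\
\leftarrow \mathit{on}(x,y),\,\mathit{on}(x',y) & (x\ne x')\\
\mathit{above}(x,l)\leftarrow \mathit{on}(x,l)\\
\mathit{above}(x,l)\leftarrow \mathit{on}(x,v),\,\mathit{above}(v,l)\\
\leftarrow \mathit{above}(x,x)\\
\leftarrow \mathit{not}\ \mathit{above}(x,\mathit{table}).
\end{array}
$$

By Proposition 6 of that paper, this program is tight on every set closed under it. Let $\mathit{BW}_n$ be obtained by adding the constraints $\leftarrow \mathit{on}(x,\mathit{table})$. It asks for a configuration with no block on the table.

**Corollary 1.** *$\mathit{Comp}(\mathit{BW}_n)\cup \mathit{Loop}(\mathit{BW}_n)$ has a refutation of length $O(n)$ that uses one loop clause and unit resolution. For $n$ divisible by 3, every refutation of $\mathit{Comp}(\mathit{BW}_n)$ has length $2^{\Omega(n)}$.*

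Thus a solver that detects unfounded sets rejects $\mathit{BW}_n$ without branching. A resolution-based solver that is given the completion needs exponential time, whatever its heuristics.

## 6 Adding Clauses in Advance

One might try to compensate for the missing loop formulas by supplying lemmas, such as the transitivity of $tc$ or a selection of loop clauses. The next theorem shows that no selection of subexponential size is adequate.

**Theorem 2.** *There is a constant $c>0$ such that the following holds for all sufficiently large $n$. Let $\Gamma$ be a set of at most $2^{cn}$ clauses in the variables of $\mathit{Comp}(\mathit{Acyc}_n)$, each true in all answer sets of $\mathit{Acyc}_n$. Then some loop clause of $\mathit{Acyc}_n$ has no derivation from $\Gamma$ of length at most $2^{cn/\log n}$.*

In particular, $\Gamma$ may include the completion, and then it entails every loop clause.

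## 7 Other Definitions

A *linear test* is a finite set $\Delta$ of rules with variables such that

- the rules contain no negation, equality, object constants or function symbols;
- the binary predicate $p$ does not occur in heads; and
- every body, including the bodies of constraints, has at most one atom whose predicate differs from $p$.

The test is *sound* if, for every finite acyclic relation $p$, the least model of the rules other than constraints violates no constraint. For instance, (1) and (2) form a sound linear test. So does the left-recursive version of (1) with (2), and so do both versions together.

Let $\Delta_n$ consist of the instances of the rules of $\Delta$ over $C$, each written as a clause, and of the clauses

$$p(x,1)\vee\dots\vee p(x,n)\qquad(x\in C).\tag{5}$$

If the test rejects every relation with a cycle, then $\Delta_n$ is unsatisfiable.

**Theorem 3.** *For every sound linear test $\Delta$ there is a constant $c>0$ such that, for all sufficiently large $n$, every refutation of $\Delta_n$ has length at least $2^{c\sqrt n}$.*

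Unlike Theorem 1, this theorem does not allow support clauses or loop clauses.

Now consider the nonlinear definition

$$
\begin{array}{l}
tc(x,y)\leftarrow p(x,y)\\
tc(x,y)\leftarrow tc(x,v),\,tc(v,y).
\end{array}\tag{6}
$$

It has as many ground instances as (1).

**Theorem 4.** *Let $\Pi$ be an absolutely tight program that contains (2) and has no $tc$-atoms in heads. Assume that its positive dependency graph has no path from a $tc$-atom to a $p$-atom. Let $\Pi'$ be $\Pi$ together with (6).*

*(i) Every loop clause of $\Pi'$ has a derivation from $\mathit{Comp}(\Pi')$ of length $O(n^4)$.*

*(ii) If $\Pi$ contains (4), then $\mathit{Comp}(\Pi')$ has a refutation of length $O(n^3)$.*

By (i), loop clauses shorten refutations of such programs by at most a factor $O(n^4)$. Theorem 2 shows that transitivity clauses alone cannot have this effect. The variables for the bodies of (6) are essential.

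Part (ii) is Stålmarck's (1996) argument. Part (i) adapts the refutation of the dense linear order principle by Atserias and Dalmau (2008).

## 8 Proofs

Logarithms are to base 2.

### Proof of Theorem 1 (Section 4)

We use the following fact. There is $\gamma\in(0,1)$ such that, for every sufficiently large $m$, some simple 10-regular graph $G$ on $m$ vertices has two properties:

- (E1) every set $I$ of at most $\gamma m$ vertices has at least $7|I|$ neighbors outside $I$;
- (E2) every set $I$ of at most $m/2$ vertices has at least $\gamma|I|$ neighbors outside $I$.

Almost all 10-regular graphs have both. See (Hoory et al. 2006, Theorem 4.16) for (E1), and (Bollobás 1988) for (E2).

Let $n=3m$, and place three constants *over* each vertex of $G$. An ordered pair of constants is *allowed* if they lie over adjacent vertices.

A random *pattern* $\rho$ is chosen as follows. Each vertex, independently and uniformly,

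- colors its three constants bijectively with the elements of $\mathbb Z_3$, and
- picks one of its ten neighbors, or picks nothing.

So each vertex has 66 equally likely options. The color of $x$ is denoted by $\chi(x)$.

A pair $(i,j)$ of vertices is a *weld* if $i$ picks $j$ and every other vertex within distance 4 of $i$ picks nothing. We then call $i$ and $j$ *welded*. Endpoints of different welds are at distance at least 3. Hence welds are disjoint, and every vertex has at most two welded neighbors.

A *$\rho$-assignment* is a truth assignment for which there are linear orders of the three color classes such that

- $tc(x,y)$ is true iff $\chi(y)=\chi(x)+1$, or $\chi(y)=\chi(x)$ and $x$ precedes $y$;
- $p(u,v)$ is true only if $(u,v)$ is allowed and $v$ immediately follows $u$ in their common class;
- $p(u,v)$ is true whenever $(i,j)$ is a weld, $u$ lies over $i$, $v$ lies over $j$, and $\chi(u)=\chi(v)$;
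- $b(u,v,y)$ has the value of $p(u,v)\wedge tc(v,y)$.

Such assignments exist, since welds are disjoint. Each of them satisfies all of $\mathit{Comp}(\mathit{Perm}_n)$, except possibly the support clauses of $tc$-atoms and the clauses requiring successors and predecessors. It also has the following property:

$$\text{if }p(u,v)\text{ and }tc(u,y)\text{ are true, then }v=y\text{ or }tc(v,y)\text{ is true.}\tag{7}$$

The following positive literals are false in all $\rho$-assignments for all $\rho$, and we call them *void*: $tc(x,x)$; $p(u,v)$ and $b(u,v,y)$ with $(u,v)$ not allowed; and $b(u,v,y)$ with $y\in\{u,v\}$.

For a clause $K$, define a set $T(K)$ of vertices as follows. A nonvoid positive literal $b(u,v,y)$ of $K$ contributes the vertices under $u$ and $v$. Every other nonvoid literal of $K$ contributes the vertices under all its arguments.

A vertex $j$ is *relevant* to $K$ under $\rho$ if $K$ takes different values in two $\rho$-assignments that differ only on variables with an argument over $j$.

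**Lemma 1.** *There is $\theta>0$ such that, for every clause $K$ and every positive integer $w$, with probability at least $1-2^{-\theta w}$ one of the following holds:*

*(a) $K$ is true in all $\rho$-assignments;*

*(b) $|T(K)|<w$, and at most $200w$ vertices are relevant to $K$.*

*Proof.* Write $T$ for $T(K)$.

*Case 1:* $|T|\ge w$. Let $N_j$ be the ball of radius 5 around $j$. It has fewer than $10^6$ vertices. Greedily choose at least $w/10^{11}$ vertices $j\in T$ whose balls are disjoint. For each of them, choose a literal $l_j$ of $K$ that contributes $j$ to $T$.

Draw an arrow from $j$ to another chosen vertex $j'$ if $l_j$ has an argument over $N_{j'}$. At most two arrows leave each vertex, so the underlying graph is 5-colorable. Hence there is a set $J$ of at least $w/(5\cdot10^{11})$ chosen vertices with no arrows between them.

Fix the options of all vertices outside the balls $N_j$, $j\in J$. For each $j\in J$, some choice of options inside $N_j$ makes $l_j$ true in all $\rho$-assignments. Negations of void literals are always true, and the other cases are as follows.

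- For $tc(x,y)$ or $\neg tc(x,y)$, make $\chi(y)-\chi(x)$ equal to $1$ or $-1$, respectively.
- For $\neg p(u,v)$, and for $\neg b(u,v,y)$ with $u$ or $v$ over $j$, make $\chi(u)\ne\chi(v)$.
- For $\neg b(u,v,y)$ with $y$ over $j$, make $\chi(y)=\chi(v)-1$.
- For $p(u,v)$, weld the vertex under $u$ to the vertex under $v$, and make $\chi(u)=\chi(v)$. The weld depends only on options in $N_j$.
- For $b(u,v,y)$, do the same, with the common color equal to $\chi(y)-1$.

These choices occur independently for different $j\in J$, each with probability at least $\varepsilon=66^{-10^6}$. So (a) fails with probability at most $(1-\varepsilon)^{|J|}$.

*Case 2:* $|T|<w$. Let $Y_{uv}$ be the set of constants $y$, not over $T$, such that $b(u,v,y)$ is a nonvoid positive literal of $K$. If $Y_{uv}\ne\emptyset$, then $(u,v)$ is an allowed pair over $T$. There are fewer than $90w$ such pairs.

Call a pair *open* if no $y\in Y_{uv}$ has color $\chi(v)+1$. If the pair is not open, then $\bigvee_{y\in Y_{uv}}b(u,v,y)$ has the same value as $p(u,v)$ in every $\rho$-assignment. All nonvoid literals of $K$ outside these disjunctions have their arguments over $T$. So every relevant vertex belongs to $T$ or lies under an element of $Y_{uv}$ for an open pair.

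Fix the colors over $T$. Consider a set of pairs whose sets $Y_{uv}$ together lie over at least $199w$ vertices. The probability that all these pairs are open is at most $(2/3)^{199w}$. Hence (b) fails with probability at most $2^{90w}(2/3)^{199w}\le2^{-w}$. ∎

Now fix $\rho$. A *demand* is one of the $2n$ conditions "$x$ has a $p$-successor" and "$x$ has a $p$-predecessor." Let $\mu(K)$ be the least size of a set $R$ of demands such that every $\rho$-assignment meeting $R$ satisfies $K$. Such a set exists, since no $\rho$-assignment meets all demands.

If $K_1$ and $K_2$ entail $K$, then $\mu(K)\le\mu(K_1)+\mu(K_2)$. Every clause of $\mathit{Comp}(\mathit{Perm}_n)$ has $\mu\le1$; for support clauses this follows from (7).

**Lemma 2.** *If $\mu(K)\le\gamma m$, then at least $\mu(K)/6$ vertices are relevant to $K$.*

*Proof.* Take a smallest set $R$ for $K$, and let $I$ be the set of vertices under the constants mentioned in $R$. Then $\mu(K)/6\le|I|\le\gamma m$.

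Call $j\notin I$ a *private neighbor* of $i\in I$ if $i$ is its only neighbor in $I$. At most $10|I|$ edges leave $I$. By (E1), there are therefore at least $2\cdot7|I|-10|I|=4|I|$ private neighbors. It suffices to show that each $i\in I$ has at most three private neighbors that are not relevant.

Take a demand in $R$ about a constant $x$ over $i$. Suppose that it asks for a successor; the other case is symmetric. By the minimality of $R$, some $\rho$-assignment $\alpha$ meets the remaining demands and falsifies $K$. In $\alpha$, the constant $x$ has no successor.

Let $j$ be a private neighbor of $i$ that is not welded and does not lie under the $p$-predecessor of $x$, if there is one. This excludes at most three vertices. Let $v$ be the constant over $j$ with $\chi(v)=\chi(x)$. Make all $p$-atoms involving $v$ false, move $v$ to the position immediately after $x$, and make $p(x,v)$ true.

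The result is a $\rho$-assignment, and it differs from $\alpha$ only on variables with the argument $v$. The only constant over $I$ that could have been joined to $v$ by $p$ is $x$, and it was not. So no demand of $R$ has been lost, and the missing demand is now met. The new assignment satisfies $K$, so $j$ is relevant. ∎

**Lemma 3.** *If $K$ is a loop clause and $|T(K)|<w$ for an integer $w$, then $\mu(K)\le 6w/\gamma+1$.*

*Proof.* Let $K$ be (3). We first show that

$$\mu(K)\le\min(|U|,\ |C\setminus U|+1).\tag{8}$$

Suppose that all elements of $U$ have successors and that $tc(x,y)$ is true. In the class of $x$, take the last $u\in U$ for which $tc(u,y)$ is true, and let $v$ be its successor. By (7), either $v=y$, or $tc(v,y)$ is true and hence $v\notin U$. In both cases $K$ is true.

Suppose instead that all elements of $(C\setminus U)\cup\{y\}$ have predecessors. Take the first element $v$ of this set in the class of $y$. Its predecessor $u$ belongs to $U$. Either $v=y$, or $v\notin U$ and $v$ precedes $y$. Again $K$ is true. This proves (8).

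Let $T'$ consist of $T(K)$ and the vertex under $y$, so that $|T'|\le w$. Take $i\notin T'$ and a neighbor $j$ of $i$ that does not lie under $y$. The six constants over $i$ and $j$ are all inside $U$ or all outside $U$. Otherwise there would be $u\in U$ and $v\notin U$, one over $i$ and the other over $j$, and the literal $b(u,v,y)$ would put $i$ into $T(K)$.

It follows that the vertices outside $T'$ split into two sets with no edges between them: those whose constants are all in $U$, and those whose constants are all outside $U$. The outside neighbors of the smaller set lie in $T'$. By (E2), it has at most $w/\gamma$ elements. So $U$ or its complement has at most $3(w+w/\gamma)\le6w/\gamma$ elements, and (8) applies. ∎

To prove the theorem, put $w=\lfloor\gamma^2m/2500\rfloor$, and suppose that a refutation has length less than $2^{\theta w}$. Choose $\rho$ so that the conclusion of Lemma 1 holds for all its clauses.

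For large $m$, every clause of the refutation taken from $\mathit{Comp}(\mathit{Perm}_n)\cup \mathit{Loop}(\mathit{Perm}_n)$ has $\mu\le\gamma m/2$. Indeed, a loop clause has $\mu=0$ in case (a), and Lemma 3 applies to it in case (b).

The empty clause has $\mu\ge1$ and no relevant vertices. By Lemma 2, it has $\mu>\gamma m$.

Let $K$ be the first clause with $\mu(K)>\gamma m/2$. It is entailed by at most two earlier clauses, so $\mu(K)\le\gamma m$. By Lemma 2, more than $\gamma m/12>200w$ vertices are relevant to $K$. This contradicts both (a) and (b). ∎

### Proof of Proposition 1 (Section 4)

For $S\subseteq C$, let $F(x,S)$ be the clause $\bigvee_{y\notin S}tc(x,y)$. We derive these clauses by induction on $|S|$.

Given $x$ and $S$, first derive $\neg p(x,v)\vee F(x,S)$ for every $v$. If $v\notin S$, this is a weakening of $\neg p(x,v)\vee tc(x,v)$. If $v\in S$, resolve $F(v,S\setminus\{v\})$ with $\neg tc(v,v)$, and then with the clauses $\neg p(x,v)\vee\neg tc(v,y)\vee tc(x,y)$ for $y\notin S$. Each of the latter is a resolvent of two clauses of the completion.

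Resolving with (5) now gives $F(x,S)$. Each pair $x,S$ takes $O(n^2)$ steps, and $F(x,C)$ is empty. ∎

### Proof of Corollary 1 (Section 5)

The atoms $\mathit{above}(x,\mathit{table})$ form a loop. One of its loop clauses is

$$\neg \mathit{above}(1,\mathit{table})\vee\bigvee_x \mathit{on}(x,\mathit{table}),$$

and the negation of each of its literals is a unit clause of the completion.

For the lower bound, apply the following substitution to a refutation of $\mathit{Comp}(\mathit{BW}_n)$:

| Variable | if $l$ is a block $y$ | if $l=\mathit{table}$ |
|---|---|---|
| $\mathit{on}(x,l)$ | $p(x,y)$ | false |
| $\mathit{off}(x,l)$ | $\neg p(x,y)$ | true |
| $\mathit{above}(x,l)$ | $tc(x,y)$ | true |
| $[\mathit{on}(x,v),\mathit{above}(v,l)]$ | $b(x,v,y)$ | $p(x,v)$ |

The support clause of $\mathit{above}(x,\mathit{table})$ becomes (5). Every other clause of $\mathit{Comp}(\mathit{BW}_n)$ becomes a tautology or a clause of $\mathit{Comp}(\mathit{Perm}_n)$. Substitution preserves entailment, so we obtain a refutation of $\mathit{Comp}(\mathit{Perm}_n)$ that is no longer than the given one. Theorem 1 applies. ∎

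### Proof of Theorem 2 (Section 6)

Fix a constant $y$. If $c<1/100$ and $n$ is large, there is a set $U\subseteq C\setminus\{y\}$ with two properties:

- $|U|\ge n/3$;
- if a clause of $\Gamma$ has more than $n/100$ positive literals $p(u,y)$ with $u\ne y$, then $u\notin U$ for one of them.

Indeed, a uniformly random subset has both properties with probability tending to 1. Choose $x\in U$, and let $K^*$ be the loop clause (3) for $U$, $x$ and $y$. We show that $K^*$ has no short derivation.

Give each $u\in U$ an independent, uniformly random *level* $\lambda(u)\in\{1,\dots,5\}$. Let $M$ be the set of constants of level 3. For each linear order of $M$, define a truth assignment as follows.

- For $u,v\in U$, the atom $p(u,v)$ is true iff $\lambda(u)<\lambda(v)$ or $v$ immediately follows $u$ in $M$.
- For $u,v\in U$, the atom $tc(u,v)$ is true iff $\lambda(u)<\lambda(v)$ or $u$ precedes $v$ in $M$.
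- For $u\in U$, the atom $tc(u,y)$ is true iff $\lambda(u)\le3$.
- For $u\notin U\cup\{y\}$, the atoms $p(u,y)$ and $tc(u,y)$ are true.
- All other atoms are false, and body variables have the values of their bodies.

Let $\mathit{Last}(K)$ be the set of $z\in M$ such that $K$ is false for some order with the last element $z$. If $K_1$ and $K_2$ entail $K$, then $\mathit{Last}(K)\subseteq \mathit{Last}(K_1)\cup \mathit{Last}(K_2)$. If $\lambda(x)\le3$, then $\mathit{Last}(K^*)=M$.

Every $K\in\Gamma$ has $|\mathit{Last}(K)|\le n/100$. To see this, take an order with the last element $z$, and make $p(z,y)$ true. Then $p$ is acyclic and $tc$ is its transitive closure, so we have an answer set. No body changes its value, since all atoms $tc(y,v)$ are false. Hence $z\in \mathit{Last}(K)$ implies that $K$ contains the literal $p(z,y)$. If $K$ contains more than $n/100$ such literals, then it is true for all orders, by the choice of $U$.

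**Lemma 4.** *For every clause $K$, with probability $1-2^{-\Omega(n/\log n)}$, either $|\mathit{Last}(K)|\le n/100$ or $|\mathit{Last}(K)|\ge|M|-n/50$. The implied constant is independent of $K$.*

*Proof.* Replace each literal $\neg b(u,v,r)$ in $K$ by $\neg p(u,v)\vee\neg tc(v,r)$. This does not change $\mathit{Last}(K)$.

We expose the levels gradually. A constant is *hidden* if it belongs to $U$ and its level has not been exposed. A literal of $K$ is *promising* if it has a hidden argument and some choice of levels for its hidden arguments forces it to be true for every order. While there is a promising literal, take the first one and expose its arguments. Stop if it has been forced to be true.

Each round stops the process with probability at least $1/125$. Put $w=\lfloor n/(1000\log n)\rfloor$. Except with probability at most $(124/125)^w$, the process ends within $w$ rounds. If a literal was forced to be true, then $\mathit{Last}(K)$ is empty. So assume that no promising literal remains, and that the set $W$ of exposed constants has at most $3w$ elements.

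Call a literal of $K$ *unsettled* if, given all the levels, its value depends on the order. We claim:

(∗) An unsettled literal with a hidden argument is a positive literal $b(u,v,r)$ with exactly one hidden argument. If that argument is $r$, then $u,v\in M$.

An unsettled $p$-literal or $tc$-literal has two distinct arguments in $M$. If one were hidden, giving it level 1 or level 5 would force the literal to be true.

In an unsettled literal $b(u,v,r)$, the arguments are distinct, $v\in M$, $\lambda(u)\le3$, and either $r=y$ or $\lambda(r)\ge3$. Such a literal would be promising in each of the following cases:

- if $u,v$ were hidden, by the levels $1,2$;
- if $v,r$ were hidden, by the levels $4,5$;
- if $u,r$ were hidden, by the levels $1,5$;
- if $r$ were hidden and $\lambda(u)<3$, by the level $5$.

This proves (∗).

For $u,v\in W$, let $Y_{uv}$ be the set of hidden $r$ such that $K$ contains $b(u,v,r)$. For a partial function $f$ from $W$ to $W$, let $Y_f=\bigcup_uY_{u,f(u)}$. There are at most $n^{3w}\le2^{3n/1000}$ such functions, and the hidden levels are still independent and uniform. Hence the following fails with probability at most $2^{3n/1000}(3/5)^{n/100}=2^{-\Omega(n)}$:

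(∗∗) Every set $Y_f$ with more than $n/100$ elements contains a constant of level 4 or 5.

Assume (∗∗), and suppose that $|\mathit{Last}(K)|>n/100$. Then $K$ is false for some order whose last element $z$ is not in $W$. Define $f(u)=v$ if $u,v\in W$ and $v$ immediately follows $u$ in this order. Since $K$ is false, $Y_f$ has no constant of level 4 or 5. So $|Y_f|\le n/100$.

Take $a\in M\setminus\{z\}$ that is outside $W\cup Y_f$ and is not adjacent in the order to an element of $W$. Move $a$ to the end. The order of $W\cap M$ is unchanged, and every $p$-atom that changes has two hidden arguments.

By (∗), a literal of $K$ can become true only if it is some $b(u,v,r)$ for which $p(u,v)$ stays true and $tc(v,r)$ becomes true. Then $r=a$. By (∗) again, $u,v\in W\cap M$, so that $v=f(u)$ and $a\in Y_f$. This was excluded.

Thus $K$ remains false, and $a\in \mathit{Last}(K)$. So $\mathit{Last}(K)$ omits at most $9w+n/100\le n/50$ elements of $M$. ∎

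Suppose that $K^*$ has a derivation of length at most $2^{cn/\log n}$. For small $c$ and large $n$, we can choose the levels so that $\lambda(x)\le3$, $|M|\ge n/20$, and the conclusion of Lemma 4 holds for all clauses of the derivation. The first event has probability $3/5$, and the other two have probability tending to 1.

Then $|M|-n/50>2n/100$. By induction, every clause $K$ of the derivation has $|\mathit{Last}(K)|\le n/100$: its premises give the bound $2n/100$, and Lemma 4 improves it to $n/100$. But $\mathit{Last}(K^*)=M$. ∎

### Proof of Theorem 3 (Section 7)

Let $k\ge2$ bound the arities in $\Delta$. Predicates other than $p$ are called *derived*, and so are their atoms and literals.

Let $D$ be the following directed graph. It consists of infinitely many disjoint copies of $(\mathbb Q,<)$ and one more vertex $o$, which has an edge to every other vertex. Interpret $p$ as the edge relation of $D$, and let $\mathcal M$ be the least model of the rules of $\Delta$ other than constraints. We need two facts.

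- $\mathcal M$ violates no constraint. A violation would be derivable in a finite subgraph of $D$, which is acyclic.
- Every edge-preserving map from $D$ to $D$ sends atoms of $\mathcal M$ to atoms of $\mathcal M$. This follows by induction on the construction of the least model.

Let $g=\lfloor\sqrt n\rfloor$. Fix a directed graph $H$ on $g$ *colors*, with no self-loops and at most one arc between any two colors, that has the following property. Given at most $k$ colors, prescribe for each of them an arc to it, an arc from it, or no arc. Then at least $g/(2\cdot3^k)$ other colors fit the prescription. For large $g$, a graph obtained by choosing among the three possibilities independently for each pair has this property with high probability, by the Chernoff bound.

A *label* is a color or the symbol $0$. A *sketch* consists of a set $P\subseteq C$, a label for each element of $P$, and a linear order of each color class in $P$. An extension of a sketch to a larger set is an *end extension* if every new element follows all old elements of its color.

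A *picture* of a subset $X$ of a sketch is a map $h:X\to D$ obtained as follows.

1. Partition the colors occurring in $X$ into blocks, each inducing a transitive tournament in $H$.
2. In each block, order the elements of $X$ first by their colors, following the arcs of $H$, and then by the order of the sketch.
3. Map different blocks into different copies of $\mathbb Q$ by strictly increasing maps.
4. Map the elements labeled $0$ to $o$.

A restriction of a picture is a picture. A picture also extends to any larger subset of the sketch: give each new color a block of its own, and use the fact that $\mathbb Q$ is dense and has no endpoints.

A derived atom $q(\bar x)$ *holds* in a sketch containing its arguments if $q(h(\bar x))\in\mathcal M$ for some picture $h$ of the set of its arguments. This depends only on the restriction of the sketch to those arguments.

Given a labeling $\chi$ of $C$, a *$\chi$-assignment* is obtained by ordering the color classes and assigning values as follows.

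- A derived atom is true iff it holds in the resulting sketch.
- $p(u,v)$ is true if $u$ has the label $0$ and $v$ has a color.
- $p(u,v)$ may have either value if $u$ precedes $v$ in a color class.
- All other $p$-atoms are false.

**Lemma 5.** *Every $\chi$-assignment satisfies all instances of the rules of $\Delta$.*

*Proof.* Suppose that the body of an instance is true. It has at most one derived atom. Take a picture witnessing that atom, or the empty picture if there is none, and extend it to all constants of the instance. Every picture sends true $p$-atoms to edges of $D$. So the image of the body is true in $\mathcal M$. Hence the rule is not a constraint, and the image of its head belongs to $\mathcal M$. Restricting the picture shows that the head is true. ∎

From now on, the labels of $\chi$ are independent and random. Each is $0$ with probability $1/2$, and otherwise a uniformly random color.

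A literal is *pending* in a sketch $\sigma$ with domain $P$ if it is one of the following:

- a derived literal that has an argument outside $P$ and is true in some end extension of $\sigma$;
- $\neg p(u,v)$ with $u\notin P$;
- $p(u,v)$ with $u\notin P$ and $u\ne v$, where $v$ is not an element of $P$ labeled $0$.

Its arguments outside $P$ are called *new*. A labeling of the new arguments is *lucky* if two conditions hold. First, the colors it gives to different new arguments are distinct and do not occur in $\sigma$, so that it determines a unique extension of $\sigma$. Second, the literal is true in every $\chi$-assignment, for any $\chi$, whose sketch contains that extension.

**Lemma 6.** *If $|P|+k\le g/(4\cdot3^k)$, then a random labeling of the new arguments of a pending literal is lucky with probability at least $\beta=(8\cdot3^k)^{-k}$.*

*Proof.* We label the new arguments one at a time. Each must receive either the label $0$, or an unused color with prescribed arcs to and from at most $k$ earlier colors. Each such requirement is met with probability at least $1/(8\cdot3^k)$. It remains to state requirements that suffice.

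For $\neg p(u,v)$, give unused colors to the new arguments. For $p(u,v)$, give $u$ the label $0$, and give $v$ an unused color if it is new.

For a derived literal, take an end extension $\sigma'$ in which it is true. The new arguments labeled $0$ in $\sigma'$ are to be labeled $0$ again. The others receive unused colors, as follows.

*The literal is $q(\bar x)$.* Let $h$ be a picture witnessing it in $\sigma'$. Since $\sigma'$ is an end extension, the image of a new argument never lies between the images of two old arguments of the same color. When coloring a new argument $a$, consider the arguments already colored whose images lie in the same copy of $\mathbb Q$ as $h(a)$. Require the arcs between their colors and the color of $a$ to point in the direction of increasing images. These requirements are consistent, and they make $h$ a picture in the new sketch. So $q(\bar x)$ holds there.

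*The literal is $\neg q(\bar x)$.* Require that the new colors have no arcs to or from the colors of the other arguments. Suppose that a picture $h$ witnesses $q(\bar x)$ in the new sketch. Each new colored argument is then alone in its copy of $\mathbb Q$. The restriction of $h$ to the remaining arguments is also a picture in $\sigma'$. Extend it to a picture $h'$ of all the arguments in $\sigma'$.

For each new colored argument $a$, map the copy containing $h(a)$ to the copy containing $h'(a)$ by the translation that sends $h(a)$ to $h'(a)$. Leave the rest of $D$ fixed. This map preserves edges and sends $h(\bar x)$ to $h'(\bar x)$. So $q(\bar x)$ holds in $\sigma'$, a contradiction. ∎

Choose $\delta>0$ so that $(1+k\delta)^k\le1+\beta/2$ and $k\delta\le1/(4\cdot3^k)$. Put $s=\lfloor\delta g\rfloor$.

With every clause $K$ we associate a tree of sketches that does not depend on $\chi$. Its root is the empty sketch. A node is *terminal* if no literal of $K$ is pending in it. At any other node, select the first pending literal. The children are all extensions of the node to the arguments of that literal, not necessarily end extensions, except those with lucky labels.

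Let $Z_j$ be the number of nodes of depth $j$ whose labels agree with $\chi$. Consider a nonterminal node of depth $j<s$, and condition on its agreeing with $\chi$. Insert its new arguments one at a time. The number of positions available to an argument is one more than the number of elements of its color already placed. The conditional expectation of this number is at most $1+ks/g\le1+k\delta$.

So the expected number of extensions agreeing with $\chi$ is at most $(1+k\delta)^k$. By Lemma 6, lucky ones account for at least $\beta$ of this. Therefore

$$\mathbb E\,Z_s\le(1-\beta/2)^s.$$

Suppose that $\Delta_n$ has a refutation of length at most $\tfrac12(1-\beta/2)^{-s}$. For large $n$, we can then fix $\chi$ so that

- $Z_s=0$ for every clause of the refutation, and
- every color class has at least $g/4$ elements.

The second condition holds with probability tending to 1, since the expected size of a class is at least $g/2$. Note that $3ks\le g/12$.

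A *record* is a sketch $\sigma$ that agrees with $\chi$ and has a domain $P$ of size at most $ks$, together with values for all atoms $p(u,v)$ with $u\in P$ and $v\in C$. We require that

- these values be permitted in a $\chi$-assignment whenever its orders form an end extension of $\sigma$, and
- for every colored $u\in P$, some $p(u,v)$ be true.

A $\chi$-assignment *follows* the record if its orders form an end extension of $\sigma$ and it has the recorded values. The record *falsifies* $K$ if every $\chi$-assignment following it does.

The empty record falsifies the empty clause. No record falsifies a clause of $\Delta_n$. For the instances of rules, this is Lemma 5. Clause (5) is true in all assignments following the record if $x\in P$ or $\chi(x)=0$. Otherwise, take an end extension in which $x$ is not last in its class, and make $p(x,v)$ true for a later $v$.

To obtain a contradiction, it remains to prove the following claim. If a record falsifies $K$, and $K$ is entailed by clauses $K_1,K_2$ of the refutation, then some record falsifies $K_1$ or $K_2$.

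Let $\sigma$ be the sketch of the record and $P$ its domain. We build an end extension of $\sigma$, labeled by $\chi$, while walking down the tree of $K_1$ from its root. At a nonterminal node, append those arguments of the selected literal that have not yet been placed. If the labels of the arguments that are new for this node are lucky, stop. Otherwise move to the child that agrees with the sketch built so far. Stop also at a terminal node.

Since $Z_s=0$, this walk places at most $ks$ constants. Next walk down the tree of $K_2$ in the same way. Then append all remaining constants. At most $3ks$ constants were placed before this last step, and none of them is last in its class.

Let $\alpha$ be the $\chi$-assignment with these orders that has the recorded values, and in which $p(u,v)$ is true whenever $u\notin P$ and $u$ precedes $v$. It follows the record, so it falsifies $K$. Hence it falsifies one of the premises, say $K_1$. The walk for $K_1$ therefore did not stop at lucky labels. It stopped at a terminal node $\tau$, with a domain $P_1$ of size at most $ks$.

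Take $\tau$ together with the values that $\alpha$ gives to $p(u,v)$ for $u\in P_1$. This is a record. Indeed, if $u\in P_1$ precedes $v$ in $\alpha$, then it does so in every end extension of $\tau$. Also, every colored $u\in P_1$ has a successor in $\alpha$, either by the old record or because it is not last in its class.

Consider a literal of $K_1$ in an assignment that follows the new record.

- If it is a derived literal with all arguments in $P_1$, or a $p$-literal with its first argument in $P_1$, then it has the same value as in $\alpha$. So it is false.
- Any other derived literal is false, because it is not pending in $\tau$.
- Any other $p$-literal, not being pending, is $p(u,u)$ or is $p(u,v)$ with $\chi(v)=0$. So it is false.

The new record falsifies $K_1$, and the claim is proved. Thus every refutation has length greater than $\tfrac12(1-\beta/2)^{-s}=2^{\Omega(\sqrt n)}$. ∎

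### Proof of Theorem 4 (Section 7)

Write $d(x,v,y)$ for the variable of the body $tc(x,v),tc(v,y)$. Each of the following clauses is derivable from $\mathit{Comp}(\Pi')$ in a constant number of steps:

$$\neg tc(x,v)\vee\neg tc(v,y)\vee tc(x,y),\tag{9}$$

$$\neg d(x,k,k),\qquad \neg d(x,k,y)\vee\neg d(x,v,k)\vee d(x,v,y),\tag{10}$$

$$\neg d(k,k,y),\qquad \neg d(x,k,y)\vee\neg d(k,v,y)\vee d(x,v,y).\tag{11}$$

(i) Every loop of $\Pi'$ consists of $tc$-atoms. Indeed, a cycle through any other atom would either lie in the graph of $\Pi$, or contain a path in that graph from a $tc$-atom to a $p$-atom.

Let $L$ be a loop, and let $E$ be the disjunction of $[B]$ over its external bodies. For $k=n,n-1,\dots,0$ and every $tc(x,y)\in L$, we derive

$$F_k(x,y):\qquad E\ \vee\ \neg tc(x,y)\ \vee\ \bigvee_{v\le k}d(x,v,y).$$

The clauses $F_0(x,y)$ are the loop clauses of $L$. The clause $F_n(x,y)$ is a weakening of a support clause, because $p(x,y)$ belongs to $E$.

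Suppose that all clauses $F_k$ have been derived. If $d(x,k,y)$ belongs to $E$, then $F_{k-1}(x,y)$ is the same clause as $F_k(x,y)$. Otherwise $L$ contains $tc(x,k)$ or $tc(k,y)$.

In the first case, resolve $F_k(x,k)$ with $\neg d(x,k,y)\vee tc(x,k)$ and with the clauses (10). In the second case, resolve $F_k(k,y)$ with $\neg d(x,k,y)\vee tc(k,y)$ and with the clauses (11). In both cases we obtain, in $O(n)$ steps,

$$E\ \vee\ \neg d(x,k,y)\ \vee\ \bigvee_{v<k}d(x,v,y).$$

Resolving this clause with $F_k(x,y)$ gives $F_{k-1}(x,y)$. There are at most $n^3$ triples $k,x,y$, so the total length is $O(n^4)$.

(ii) Let $S_k(x)$ be $\bigvee_{v\le k}tc(x,v)$. Each $S_n(x)$ follows from (5) in $O(n)$ steps. Given the clauses $S_k$, resolve $S_k(k)$ with $\neg tc(k,k)$ and with (9) to obtain $\neg tc(x,k)\vee S_{k-1}(x)$. Resolving with $S_k(x)$ gives $S_{k-1}(x)$. Each pair $k,x$ takes $O(n)$ steps, and $S_0(x)$ is empty. ∎

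## 9 Conclusion

Tightness on the models of the completion makes loop formulas logically redundant. For the usual definition of transitive closure, dropping them can nevertheless lengthen resolution proofs exponentially, and this happens already in the blocks world. Even with loop formulas, that definition hides the existence of a sink from resolution. The nonlinear definition has the same ground size and, under the conditions of Theorem 4, has neither defect.

We do not know whether Theorem 3 remains true when the support clauses and loop clauses of an arbitrary linear test are added. It is also open whether it extends to programs in which each recursion is linear but a body may contain several atoms defined in earlier strata.

## References

Atserias, A. and Dalmau, V. 2008. A combinatorial characterization of resolution width. *Journal of Computer and System Sciences* 74, 323–334.

Beame, P., Kautz, H., and Sabharwal, A. 2004. Towards understanding and harnessing the potential of clause learning. *Journal of Artificial Intelligence Research* 22, 319–351.

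Beame, P. and Pitassi, T. 1996. Simplified and improved resolution lower bounds. In *Proc. FOCS-96*, 274–282.

Ben-Sasson, E. and Wigderson, A. 2001. Short proofs are narrow—resolution made simple. *Journal of the ACM* 48, 149–169.

Bollobás, B. 1988. The isoperimetric number of random regular graphs. *European Journal of Combinatorics* 9, 241–244.

Clark, K. 1978. Negation as failure. In *Logic and Data Bases*, H. Gallaire and J. Minker, Eds. Plenum Press, 293–322.

Dantchev, S. and Martin, B. 2014. Relativization makes contradictions harder for Resolution. *Annals of Pure and Applied Logic* 165, 837–857.

Dantchev, S. and Riis, S. 2003. On relativisation and complexity gap for resolution-based proof systems. In *Proc. CSL-2003*, LNCS 2803, 142–154.

Erdem, E. and Lifschitz, V. 2003. Tight logic programs. *Theory and Practice of Logic Programming* 3, 499–518. Numbered results are cited from arXiv:cs/0302038.

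Fages, F. 1994. Consistency of Clark's completion and existence of stable models. *Journal of Methods of Logic in Computer Science* 1, 51–60.

Gebser, M., Kaufmann, B., and Schaub, T. 2012. Conflict-driven answer set solving: From theory to practice. *Artificial Intelligence* 187–188, 52–89.

Hoory, S., Linial, N., and Wigderson, A. 2006. Expander graphs and their applications. *Bulletin of the American Mathematical Society* 43, 439–561.

Janota, M., Grigore, R., and Manquinho, V. 2017. On the quest for an acyclic graph. arXiv:1708.01745.

Järvisalo, M. and Oikarinen, E. 2008. Extended ASP tableaux and rule redundancy in normal logic programs. *Theory and Practice of Logic Programming* 8, 691–716.

Lifschitz, V. and Razborov, A. 2006. Why are there so many loop formulas? *ACM Transactions on Computational Logic* 7, 261–268.

Lin, F. and Zhao, Y. 2004. ASSAT: Computing answer sets of a logic program by SAT solvers. *Artificial Intelligence* 157, 115–137.

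Pudlák, P. 2000. Proofs as games. *American Mathematical Monthly* 107, 541–550.

Rankooh, M. F. and Rintanen, J. 2022. Propositional encodings of acyclicity and reachability by using vertex elimination. In *Proc. AAAI-2022*. arXiv:2105.12908.

Riis, S. 2001. A complexity gap for tree resolution. *Computational Complexity* 10, 179–209.

Segerlind, N., Buss, S., and Impagliazzo, R. 2004. A switching lemma for small restrictions and lower bounds for $k$-DNF resolution. *SIAM Journal on Computing* 33, 1171–1200.

Stålmarck, G. 1996. Short resolution proofs for a sequence of tricky formulas. *Acta Informatica* 33, 277–280.
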